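# Conditional Coverage of Forest-Localized Conformal Prediction: the Leaf Size Threshold is $\log\log n$

Claude

*Autonomous unpublished manuscript*

## Abstract

Amoukou and Brunel (2023) localize conformal prediction with a random forest trained on the calibration scores. They obtain asymptotic conditional coverage when each leaf holds more than $\sqrt n\log n$ observations. Known uniform bounds for adaptive trees can bring this size down to the order of $\log n$. We show that the exact threshold is $\log\log n$. If the features have a density with respect to any product measure and the bias of the leaves vanishes, then a leaf size $m$ with $m/\log\log n\to\infty$ gives conditional coverage at almost every test point. This holds for every splitting rule and any number of trees, and also conditionally on the calibration set. In dimension $d\ge2$, no weaker growth condition suffices for all splitting rules. For densities bounded above and below, the worst-case stochastic error has order $\sqrt{\log\log n/m}$, and we determine the interval of possible limiting coverages when $m\sim c\log\log n$. When singular feature distributions are allowed, the threshold is exactly $\log n$.

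## 1 Motivations

A user who acts on a prediction needs to know how wrong it may be at the input in hand. An error rate averaged over all inputs does not give this information.

Let $\widehat\mu$ be a model fitted on separate data, and let $V$ be a nonconformity score such as $|Y-\widehat\mu(X)|$, with $X\in\mathbb R^d$. We observe an i.i.d. calibration set $\mathcal D_n=\{(X_i,V_i)\}_{i=1}^n$ with law $P$. A set $C_V(x)$ of accepted scores defines a Predictive Interval (PI), made of the responses whose score belongs to $C_V(x)$. Split conformal prediction accepts the same scores at every $x$. The LCP-RF method of Amoukou and Brunel (2023) instead trains a Quantile Regression Forest (Meinshausen, 2006) on $\mathcal D_n$, and calibrates it by Localized Conformal Prediction (LCP; Guan, 2023).

Write $F(r|x)=P(V\le r\mid X=x)$. Theorem 5.4 of Amoukou and Brunel states that the calibrated level tends to $1-\alpha$ and that

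$$
\mathbb P\big(V_{n+1}\in C_V(X_{n+1})\mid X_{n+1}=x\big)\longrightarrow1-\alpha\qquad\text{for }P_X\text{-almost every }x. \tag{1}
$$

It has three hypotheses.

- **(A1)** For each $r$, the map $x\mapsto F(r|x)$ is continuous.
- **(A2)** For each tree, $x$ and $r$, the variation of $F(r|\cdot)$ on the leaf of $x$ tends to zero almost surely.
- **(A3)** The number of trees is polynomial in $n$, and leaves hold $\Omega(\sqrt n(\log n)^{1+\epsilon})$ bootstrap observations for some $\epsilon>0$.

A condition like (A3) is needed because the same scores choose the leaves and fill them. A small leaf can be selected for its unusually low scores, and then the PI undercovers there. But large leaves limit how local the PI can be. Our goal is to find the smallest leaf size for which the theorem is true.

We also condition on more than (1) does. Our results concern

$$
\mathrm{cov}_n(x)=\mathbb P\big(V_{n+1}\in C_V(x)\mid X_{n+1}=x,\ \mathcal D_n,\ \text{the forest}\big),
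$$

the coverage at $x$ of the interval that was actually computed. Its expectation is the left side of (1).

## 2 Related works and contributions

Nontrivial conditional coverage cannot be both exact and distribution-free (Vovk, 2012; Lei and Wasserman, 2014). Approximate guarantees for kernel localizers are given by Guan (2023), Hore and Barber (2025), Conrad et al. (2026) and Min et al. (2026). Cabezas et al. (2024) and Santos et al. (2026) calibrate inside the cells of a tree-based partition. Craig et al. (2026) prove coverage at each test point for forests that are honest, balanced and subsampled. Honesty means that the scores averaged in a leaf play no part in its choice, so the selection effect studied here is absent. For ordinary bootstrap forests with one feature, Chetverikov et al. (2026) show that a bounded leaf size leads to inconsistency.

Condition (A3) comes from Elie-Dit-Cosaque and Maume-Deschamps (2022). The best pointwise results we know for arbitrary score-dependent splits need leaves larger than $\log n$; see Gordon and Olshen (1984), Wager and Walther (2015) and Bettinger et al. (2026). They control all the boxes that a tree could produce. At a given test point, only the boxes containing that point matter. For a given volume, these come in about $(\log n)^{d-1}$ essentially different shapes, and the logarithm of this number sets the threshold.

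Several classical ideas enter our proofs. The same count of shapes governs weighted multivariate empirical distribution functions, where boxes are anchored at a corner (Einmahl and Mason, 1985; Alexander, 1987; Giné and Koltchinskii, 2006). We borrow peeling and chaining from that literature. The link between trees and differentiation of integrals is developed by Gordon and Olshen (1984) and Olshen (2007). Our counterexample for continuous features uses a family of boxes modeled on Bohr's construction (see de Guzmán, 1975). The calibration lemma uses the partition-counting method of Lugosi and Nobel (1996), and the critical regime has the form of an Erdős and Rényi (1970) law. Devroye (1982) found a $\log\log n$ threshold for the almost sure pointwise convergence of nearest neighbors. Ours has a different cause, and is already necessary for convergence in probability.

This paper makes four contributions: (1) a proof of conditional coverage with $m/\log\log n\to\infty$ in place of (A3), without (A1), for every feature density; (2) the worst-case order of the coverage error; (3) the exact range of limiting coverages when $m\sim c\log\log n$; (4) converse results showing that the threshold is $\log\log n$ for features with a density and $\log n$ for arbitrary features.

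## 3 Random Forest Localizer

Throughout, $d$, $\alpha\in(0,1)$ and $P$ are fixed, and $\beta=1-\alpha$. We assume that $r\mapsto F(r|x)$ is continuous for every $x$, as does the proof of Amoukou and Brunel. The variables $U_i=F(V_i|X_i)$ are then i.i.d. uniform and independent of the features. A *box* is a product of intervals.

We call $P_X$ **dominated** if it has a density with respect to a product of $\sigma$-finite measures on $\mathbb R$. The density need not be bounded or continuous, and some features may be discrete. We call $P_X$ **regular** if the feature space is $[0,1]^d$ and $P_X$ has a Lebesgue density bounded away from zero and infinity.

A forest has $k=k_n\ge1$ trees. Tree $l$ has bootstrap multiplicities $(M_1^l,\dots,M_n^l)$, obtained from $n$ uniform draws with replacement. These vectors are independent of each other and of the data. Put

$$
N_l(S)=\sum_{i=1}^nM_i^l\,\mathbf 1\{(X_i,V_i)\in S\}.
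$$

For $R\subset\mathbb R^d$, let $R_r=R\times(-\infty,r]$, and identify $R$ with $R_\infty=R\times\mathbb R$.

Each tree partitions the feature space by recursive axis-parallel cuts, and $A_l(x)$ denotes the leaf containing $x$. The forest has **leaf size** $m=m_n$ if $N_l(A)\ge m$ for every leaf $A$ of every tree $l$. The cuts may depend in any measurable way on the data, the multiplicities and additional randomness. This includes the forest of Breiman (2001) with a minimum leaf size and any number of candidate variables.

The empirical and population c.d.f. of the scores in a box are

$$
\widehat F_l(r|R)=\frac{N_l(R_r)}{N_l(R)},\qquad \bar F(r|R)=\frac{P(R_r)}{P(R)}.
$$

If $P(R)=0$, we take $\bar F(\cdot|R)=F(\cdot|z)$ for some $z\in R$. We measure the bias and the stochastic error at $x$ by

$$
b_n(x)=\frac1k\sum_{l=1}^k\sup_r\big|\bar F(r|A_l(x))-F(r|x)\big|,\qquad
\Delta^l_{n,m}(x)=\sup_{R\ni x,\ r\le\infty}\frac{|N_l(R_r)-nP(R_r)|}{\max\{m,nP(R)\}},
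$$

where $R$ ranges over boxes. The second quantity does not involve the cuts. An elementary inequality for ratios gives

$$
\big|\widehat F_l(r|R)-\bar F(r|R)\big|\le\frac{|N_l(R_r)-nP(R_r)|+|N_l(R)-nP(R)|}{\max\{N_l(R),nP(R)\}}. \tag{2}
$$

The right side is at most $2\Delta^l_{n,m}(x)$ whenever $x\in R$ and its denominator is at least $m$.

**Lemma 3.1.** *Let $n\ge3$. For arbitrary $P_X$, take $H=\log n$. For dominated $P_X$, one may instead take $H=(d+1)\log\log n+C_x$, with a finite constant $C_x\ge1$. There is a constant $C=C(d)$ such that the following holds for $P_X$-almost every $x$.*

*If $t\ge1$ and $H+t\le m$, there is an event of probability at least $1-e^{-t}$, depending only on the data, on which*

$$
\mathbb P\Big(\Delta^l_{n',m}(x)>C\sqrt{(H+t)/m}\ \Big|\ \text{data}\Big)\le e^{-t}\qquad\text{for all }n'\in[n/2,n].
$$

*In particular, after enlarging $C$, we have $\mathbb E\min\{1,2\Delta^l_{n,m}(x)\}\le C\sqrt{H/m}$ for all $m\ge1$. If $P_X$ is regular, these statements hold at every $x\in[0,1]^d$, and $C_x$ does not depend on $x$.*

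All proofs are in the Supplementary Materials.

## 4 Weighted Conformal Prediction

### 4.1 Localized Conformal Prediction (Guan, 2023)

Fix $X_{n+1}=x$ and a candidate score $V_{n+1}=v$. As in the appendix of Amoukou and Brunel, the test point is added once to its leaf, so $M^l_{n+1}=1$. The weights and local distribution functions are

$$
w(z,X_j)=\frac1k\sum_{l=1}^k\frac{M_j^l\,\mathbf 1\{X_j\in A_l(z)\}}{N_l(A_l(z))+\mathbf 1\{x\in A_l(z)\}},\qquad
\mathcal F_i^v(r)=\sum_{j=1}^{n+1}w(X_i,X_j)\mathbf 1\{V_j\le r\}.
$$

Let $\Gamma$ be the set of values taken by $\mathcal F^v_1,\dots,\mathcal F^v_{n+1}$, and let $q=\lceil\beta(n+1)\rceil$. Write $\mathcal Q(a;\mathcal F)$ for the $a$-quantile of $\mathcal F$. The calibrated level $\tilde\alpha(v)$ is the least $a\in\Gamma$ such that $V_i\le\mathcal Q(a;\mathcal F_i^v)$ for at least $q$ indices, or $1$ if there is none. The score $v$ is accepted when $v\le\mathcal Q(\tilde\alpha(v);\mathcal F_{n+1}^v)$. Moving the mass of the test point to $+\infty$ in this last c.d.f. gives the same decision.

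Define the local ranks $T_i(v)=\mathcal F_i^v(V_i-)$, and let $T_{(q)}(v)$ be the $q$-th smallest. The condition $V_i\le\mathcal Q(a;\mathcal F_i^v)$ is equivalent to $T_i(v)<a$, and every $T_i(v)$ belongs to $\Gamma$. Hence

$$
C_V(x)=\{v:\ T_{n+1}(v)\le T_{(q)}(v)\}. \tag{3}
$$

Given $X_{n+1}=x$, the variable $F(V_{n+1}|x)$ is uniform. Therefore

$$
|\mathrm{cov}_n(x)-\beta|\le\sup_v|T_{n+1}(v)-F(v|x)|+\sup_v|T_{(q)}(v)-\beta|. \tag{4}
$$

Adding the test point changes the c.d.f. of a leaf by at most $1/m$. With $\eta_n(z)=k^{-1}\sum_l\min\{1,2\Delta^l_{n,m}(z)\}$, inequality (2) thus gives

$$
|T_i(v)-F(V_i|X_i)|\le b_n(X_i)+\eta_n(X_i)+1/m,\qquad i\le n+1. \tag{5}
$$

### 4.2 Convergence of the calibrated level

The calibrated level depends on all the leaves, so a few unusual ones cannot move it.

**Lemma 4.1.** *Suppose that $m\to\infty$ and $\int b_n\,dP_X\to0$ in probability. Then $\sup_{x,v}|T_{(q)}(v)-\beta|$ and $\sup_{x,v}|\tilde\alpha(v)-\beta|$ tend to zero in probability. If the integral converges almost surely, so do these suprema.*

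For the same reason, calibration cannot repair an unusual leaf at the test point. Our lower bounds use this fact.

## 5 Asymptotic conditional coverage

We need two assumptions.

**Assumption 5.1.** For $P_X$-almost every $x$, $b_n(x)\to0$ in probability.

For identically distributed trees this follows from (A2), because pointwise convergence to a continuous c.d.f. is uniform (Pólya's theorem). It concerns the average of $F(r|\cdot)$ over a leaf, and requires no continuity in the features.

**Assumption 5.2.** Either $P_X$ is dominated and $m/\log\log n\to\infty$, or $P_X$ is arbitrary and $m/\log n\to\infty$.

This replaces (A3). The number of trees is unrestricted.

**Theorem 5.3.** *Under Assumptions 5.1 and 5.2, for $P_X$-almost every $x$,*

$$
\mathrm{cov}_n(x)\longrightarrow1-\alpha\qquad\text{and}\qquad\sup_v|\tilde\alpha(v)-(1-\alpha)|\longrightarrow0
$$

*in probability. In particular, (1) holds. If the convergence in Assumption 5.1 is almost sure and $k\ge\log n$, both limits hold almost surely.*

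**Remark.** The second case of Assumption 5.2 already contains the theorem of Amoukou and Brunel, and is within reach of classical uniform bounds. The new part is the first case.

For regular features there is a rate at every test point. Put

$$
\rho_n=\sqrt{\log\log n/m}.
$$

**Theorem 5.4.** *Let $P_X$ be regular. Suppose that $\sup_zb_n(z)\le\delta_n$ with probability tending to one, for a deterministic sequence $\delta_n$. Then, for every $x\in[0,1]^d$,*

$$
\mathrm{cov}_n(x)=1-\alpha+O_{\mathbb P}(\rho_n+\delta_n).
$$

## 6 Sharpness of the leaf size condition

In this section $d\ge2$ and the number of trees is arbitrary. Let $\phi(\theta)=\exp(e^\theta-1)$ be the moment generating function of a Poisson(1) variable. For $p\in(0,1)$, define

$$
I(p)=\sup\big\{(1-\alpha)\theta_1+\alpha\theta_2:\ p\,\phi(\theta_1)+(1-p)\,\phi(\theta_2)\le1\big\}. \tag{6}
$$

This is the large deviation cost, per bootstrap observation, of a leaf whose empirical $(1-\alpha)$-quantile is the true $p$-quantile. The function $I$ is finite, tends to zero as $p\to1-\alpha$, and increases strictly as $p$ moves away from $1-\alpha$ (Appendix D). For $c>0$, let $p_-(c)<1-\alpha<p_+(c)$ be the endpoints of the interval

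$$
\{p\in(0,1):\ c\,I(p)<d-1\}.
$$

It shrinks to $\{1-\alpha\}$ as $c\to\infty$, and fills $(0,1)$ as $c\to0$.

**Theorem 6.1.** *Let $P_X$ be regular, let $x\in(0,1)^d$, and suppose that $m/\log\log n\to c\in(0,\infty)$.*

*(a) If a forest satisfies Assumption 5.1 and $b_n(x)\to0$ in probability, then for all $\epsilon>0$,*

$$
\mathbb P\big(p_-(c)-\epsilon\le\mathrm{cov}_n(x)\le p_+(c)+\epsilon\big)\longrightarrow1.
$$

*(b) If (A1) holds and $p_-(c)<p<p_+(c)$, there is a forest of leaf size $m$ satisfying (A2) for which $\mathrm{cov}_n(x)\to p$ in probability.*

Failure at one point does not contradict (1), which allows a null set of exceptions. The next theorem gives failure on a set of positive probability.

**Theorem 6.2.** *Let $m_n=o(n)$ be nondecreasing.*

*(a) Suppose that $m_n/\log\log n\not\to\infty$. For every $P$ that satisfies (A1) and has regular features, there is a forest of leaf size $m_n$ satisfying (A2) such that*

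$$
\liminf_{n\to\infty}\ \mathbb P\big(V_{n+1}\in C_V(X_{n+1})\mid X_{n+1}=x\big)<1-\alpha \tag{7}
$$

*for almost every $x$.*

*(b) Suppose that $m_n/\log n\not\to\infty$. There are a law $P$ and a forest of leaf size $m_n$, satisfying (A1) and (A2), for which (7) holds on a set of positive $P_X$-probability.*

Thus, for such sequences $m_n$, conditions (A1) and (A2) imply (1) for all splitting rules and all dominated features **if and only if** $m_n/\log\log n\to\infty$. Over all feature distributions, the necessary and sufficient condition is $m_n/\log n\to\infty$.

The rate in Theorem 5.4 is also attained, including at polynomial leaf sizes.

**Theorem 6.3.** *Let $P_X$ be regular, let $V$ be independent of $X$, and let $x\in(0,1)^d$. Suppose that $m/\log\log n\to\infty$ and $m\le n^{1-\gamma}$ for some $\gamma>0$. There is a forest of leaf size $m$, with $b_n\equiv0$, such that*

$$
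\mathrm{cov}_n(x)=1-\alpha-\Big(\tfrac12\sqrt{\alpha(1-\alpha)}+o_{\mathbb P}(1)\Big)\rho_n .
$$

## 7 Conclusion

When the features have a density, a forest can reuse the calibration scores to choose its cuts and keep conditional coverage, provided that its leaves grow faster than $\log\log n$. This is the best possible condition for a theorem that leaves the splitting rule free. Our lower bounds use rules designed for the given distribution, so they do not decide whether the CART rule itself tolerates smaller leaves. The vanishing of the bias remains an assumption, and we make no claim about finite-sample marginal coverage.

---

# Supplementary Materials

We drop the index $l$ when only one tree is involved. Constants $C$ may change from line to line, and never depend on $n$, $m$ or $k$.

## A Proof of Lemma 3.1: concentration at a test point

**Step 1: reduction to the unit cube.** We write $X=G(\xi)$, where $\xi\in(0,1)^d$ has atomless marginals and $G$ applies a nondecreasing function to each coordinate. For arbitrary $P_X$, Sklar's theorem gives such a representation, with $G$ made of the marginal quantile functions.

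If $P_X$ is dominated by $\mu=\bigotimes_i\mu_i$, we may assume that the $\mu_i$ are probability measures. Let $G$ be made of their quantile functions, and let $\xi$ have Lebesgue density $g=(dP_X/d\mu)\circ G$.

If $x=G(y)$, the preimage of a box containing $x$ is a box containing $y$. Replacing $X$ by $\xi$ can therefore only increase $\Delta$. So we may assume that $X$ lies in the cube, has atomless marginals, and has a Lebesgue density $g$ in the dominated case. A regular law needs no transformation.

**Step 2: envelopes.** We prove the following property.

> **(E)** For every $\pi\ge1/n$ there are at most $e^H$ boxes, called envelopes, each of probability at most $e^H\pi$, such that every box $R\ni x$ in the cube with $P(R)\le\pi$ lies in an envelope.

For $H=\log n$, the cube itself is an envelope. Suppose now that $X$ has density $g$, and write $|R|$ for volume.

The strong density theorem of Saks (see de Guzmán, 1975) states that, for a measurable set $E$ and almost every $x\in E$, the ratio $|E\cap R|/|R|$ tends to $1$ as the diameter of a nondegenerate box $R\ni x$ tends to $0$. Apply it to the sets $\{g\ge1/i\}$, $i\ge1$. For $P_X$-almost every $x$, there is then an $i$ such that $P(R)\ge|R|/(2i)$ for all boxes $R\ni x$ of small enough diameter. Every box $R\ni x$ in the cube contains its contraction about $x$ by a fixed small factor. Hence, for some $c_x\in(0,1]$,

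$$
P(R)\ge c_x|R|\qquad\text{for all boxes }R\ni x\text{ in the cube}. \tag{8}
$$

For $\mathbf j\in\{0,1,\dots\}^d$, put $|\mathbf j|=\sum_ij_i$ and $Q_{\mathbf j}(x)=\prod_i[x_i-2^{-j_i},x_i+2^{-j_i}]$. At most $(L+1)^{d-1}$ indices satisfy $|\mathbf j|=L$. Fubini's theorem gives $\int P(Q_{\mathbf j}(x))\,dx\le2^{d-|\mathbf j|}$. The function

$$
x\longmapsto\sum_{\mathbf j}(|\mathbf j|+1)^{-d-1}\,2^{|\mathbf j|}\,P(Q_{\mathbf j}(x))
$$

is therefore integrable. For almost every $x$ it has a finite value $K_x$, and then

$$
P(Q_{\mathbf j}(x))\le K_x(|\mathbf j|+1)^{d+1}2^{-|\mathbf j|}\qquad\text{for all }\mathbf j. \tag{9}
$$

Let $R\ni x$ satisfy $P(R)\le\pi$. By (8), $|R|\le\pi/c_x$. Round each side length of $R$ up to a power of two, and then decrease the indices if necessary. This shows that $R\subset Q_{\mathbf j}(x)$ for some $\mathbf j$ with

$$
|\mathbf j|=L:=\max\{0,\lfloor\log_2(c_x/\pi)\rfloor-d\}.
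$$

Here $L\le\log_2n$ and $2^{-L}\le2^{d+1}\pi/c_x$. By (9), these boxes satisfy (E) with $H=(d+1)\log\log n+C_x$.

If $P_X$ is regular, (8) holds uniformly in $x$, and $P(Q_{\mathbf j}(x))\le C2^{-|\mathbf j|}$. At every $x$ we then have

$$
\text{at most }C(\log n)^{d-1}\text{ envelopes, each of probability at most }C\pi. \tag{10}
$$

**Step 3: chaining.** For $i\ge0$, put $\nu_i=2^im$ and $s_i=H+t+i$. Note that $s_i/\nu_i\le(H+t)/m\le1$. Take the envelopes for $\pi=\nu_i/n$.

For each envelope $Q$ and each $j\ge0$, cut $Q\times\mathbb R$ along each of its $d+1$ coordinates into $2^j\lceil e^H\rceil$ slabs of equal probability. This is possible because all marginals are atomless. Choose the grids to be nested in $j$. Each slab has probability at most $2^{-j}\pi$.

Let $S=R_r$, with $R\subset Q$ and $P(R)\le\pi$. Let $S_j^-$ be the union of the grid cells contained in $S$, and $S_j^+$ the union of those meeting $S$. Put $S^-_{-1}=\emptyset$. The sets $S_j^\pm$ are grid boxes, and

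$$
P(S_j^+\setminus S_j^-)\le2(d+1)2^{-j}\pi.
$$

Let $\mathcal T_{ij}$ consist of the sets $S_j^-\setminus S_{j-1}^-$ and $S_j^+\setminus S_j^-$, over all such $Q$ and $S$. It has at most $e^{C(H+j)}$ members, each of probability at most $C2^{-j}\pi$. Put

$$
a_{ij}=\sqrt{2^{-j}\nu_i(s_i+j)}+s_i+j.
$$

Let $N^0_{n'}(T)$ be the number of the first $n'$ observations that fall in $T$. Apply the maximal form of Bernstein's inequality, with exponent a large multiple of $s_i+j$, and take a union bound. With probability at least $1-e^{-t}$,

$$
\max_{n'\le n}|N^0_{n'}(T)-n'P(T)|\le Ca_{ij}\qquad\text{for all }i,j\text{ and }T\in\mathcal T_{ij}.
$$

This is the event in the lemma.

On this event, fix $n'\in[n/2,n]$. Given the data, the bootstrap count $N(T)$ at sample size $n'$ is binomial, with mean $N^0_{n'}(T)\le C(2^{-j}\nu_i+s_i+j)$. A second use of Bernstein's inequality shows that, with conditional probability at least $1-e^{-t}$, we have $|N(T)-n'P(T)|\le Ca_{ij}$ for all $i$, $j$ and $T\in\mathcal T_{ij}$.

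Let $j_*=\lceil\log_2(\nu_i/s_i)\rceil$. Decompose $S^-_{j_*}$ into its increments, and bound the rest of $S$ by $S^+_{j_*}\setminus S^-_{j_*}$. We obtain

$$
|N(S)-n'P(S)|\le C\sum_{j\le j_*}a_{ij}+C2^{-j_*}\nu_i\le C\sqrt{\nu_is_i}+C(j_*+1)^2s_i\le C\sqrt{\nu_is_i}.
$$

For a given box $R\ni x$, use the least $i$ with $nP(R)\le\nu_i$. Then $\nu_i\le4\max\{m,n'P(R)\}$ and $\sqrt{\nu_is_i}\le\nu_i\sqrt{(H+t)/m}$. This proves the tail bound. The expectation bound follows by integration in $t$, since the truncated variable is at most $\sqrt{(H+t)/m}$ when $H+t>m$. $\square$

## B Proof of Lemma 4.1: the calibrated level

In this proof $P$ is the law of $(X,V,U)$. Let $P_n$ be its empirical measure, and $P^*_l$ the bootstrap measure of tree $l$.

Let $\mathcal S_L$ be the class of unions of leaves of axis-parallel trees on $\mathbb R^{d+2}$ with at most $L$ leaves, allowing both strict and weak inequalities in the cuts. The trace of such a set on $n$ points is determined by the shape of the tree, the directions of its cuts, the selected leaves, and the number of points in each leaf. Indeed, these numbers say how many points go left at each node. Starting from the root, this determines which points go left. So the number of traces satisfies

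$$
s(\mathcal S_L,n)\le(8(d+2))^L\binom{n+L}{L},
$$

which is $e^{o(n)}$ when $L=o(n)$.

Fix an integer $K\ge1$, and take $L=\lceil(K+1)^2n/m\rceil=o(n)$. The Vapnik–Chervonenkis inequality (Devroye et al., 1996, Theorem 12.5) states that

$$
\mathbb P\Big(\sup_{S\in\mathcal S_L}|P_n(S)-P(S)|>\epsilon\Big)\le8\,s(\mathcal S_L,n)\,e^{-n\epsilon^2/32}.
$$

It also applies to $P_l^*-P_n$, given the data. Put

$$
D_l=\sup_{\mathcal S_L}|P_n-P|+\sup_{\mathcal S_L}|P_l^*-P|\le2.
$$

For each $\epsilon>0$, $\mathbb P(D_l>\epsilon)$ is exponentially small in $n$. Apply Markov's inequality to the proportion of trees with $D_l>\epsilon$, and then the Borel–Cantelli lemma. This gives $k^{-1}\sum_lD_l\to0$ almost surely.

A tree has at most $n/m$ leaves. Use (2), and separate positive and negative terms in each sum over leaves, to get

$$
\sum_AP(A)\sup_r|\widehat F_l(r|A)-\bar F(r|A)|\le\sum_A\sup_r|(P_l^*-P)(A_r)|+\sum_A|(P_l^*-P)(A)|\le4D_l. \tag{11}
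$$

Now consider the function

$$
\chi(z,v,u)=K^{-1}\big|\lfloor K\widehat F_l(v-|A_l(z))\rfloor-\lfloor Ku\rfloor\big|,\qquad u\in[0,1].
$$

It takes values in $[0,1]$, and is within $1/K$ of $|\widehat F_l(v-|A_l(z))-u|$. It is constant on the leaves of a tree with at most $L$ leaves, so $|P_n\chi-P\chi|\le D_l$. Under $P$ we have $u=F(v|z)$. Combining these facts with (11) and averaging over trees gives

$$
\frac1n\sum_{i=1}^n\sup_{x,v}|T_i(v)-U_i|\le\frac1m+\frac2K+\frac5k\sum_lD_l+\int b_n\,dP_X.
$$

Since $K$ is arbitrary, the left side tends to zero in the stated sense. By the Glivenko–Cantelli theorem for the $U_i$, the empirical c.d.f. of $T_1(v),\dots,T_{n+1}(v)$ converges to the uniform c.d.f., uniformly in $x$, $v$ and its argument. Hence $T_{(q)}(v)\to\beta$ uniformly.

For small $\epsilon>0$, the same convergence provides an index $i$ with $T_{(q)}(v)<T_i(v)<\beta+\epsilon$. Since $T_i(v)\in\Gamma$, we conclude that $T_{(q)}(v)\le\tilde\alpha(v)<\beta+\epsilon$. $\square$

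## C Proofs of Theorems 5.3 and 5.4: asymptotic conditional coverage

### C.1 Proof of Theorem 5.3

Assumption 5.1 and dominated convergence give $\mathbb E\int b_n\,dP_X\to0$, so Lemma 4.1 applies. Lemma 3.1 and Assumption 5.2 give $\mathbb E\eta_n(x)\to0$ for almost every $x$. Convergence in probability follows from (4) and (5).

Suppose now that Assumption 5.1 holds almost surely and that $k\ge\log n$. By Fubini's theorem and dominated convergence, $\int b_n\,dP_X\to0$ almost surely. It remains to show that $\eta_n(x)\to0$ almost surely.

For the block $2^{j-1}<n\le2^j$, apply Lemma 3.1 at sample size $2^j$, with $t=2\log j$ and with the smallest value of $m_n$ in the block. This is legitimate because $\Delta_{n,m}$ is nonincreasing in $m$. The threshold $C\sqrt{(H+t)/m}$ tends to zero. Since $\sum_jj^{-2}<\infty$, almost surely the event of the lemma holds for all large $j$.

On that event and given the data, the variables $\Delta^l_{n,m}(x)$ exceed the threshold independently, each with probability at most $j^{-2}$. The probability that a proportion at least $\epsilon$ of them do so is at most $(2j^{-2\epsilon})^k$. For large $n$ this is at most $n^{-2}$, and the Borel–Cantelli lemma completes the proof. $\square$

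### C.2 Proof of Theorem 5.4

**Lemma C.1.** *Suppose that, with probability tending to one, $\sup_v|T_i(v)-U_i|\le e_i+\delta_n$ for all $i\le n$. Suppose that each $e_i\ge0$ is independent of $U_i$ and has mean at most $\bar e$. Then*

$$
\sup_v|T_{(q)}(v)-\beta|=O_{\mathbb P}(\bar e+\delta_n+n^{-1/2}).
$$

*Proof.* Fix $a\in[0,1]$. By independence, each of the events $\{U_i+e_i\le a\}$ and $\{U_i-e_i\le a\}$ differs from $\{U_i\le a\}$ with probability at most $\bar e$. Their empirical frequencies are therefore within $\bar e+n^{-1/2}$ of $a$ in $L^1$. Apply Markov's inequality at $a=\beta\pm K(\bar e+n^{-1/2})$; if $a\notin[0,1]$, the corresponding bound is trivial. For large $K$, we get $\sup_v|T_{(q)}(v)-\beta|\le\delta_n+K(\bar e+n^{-1/2})$ with probability at least $1-C/K-o(1)$. $\square$

Let $\Delta^{l,i}_{n,m}$ be computed after replacing observation $i$ by an independent copy with the same multiplicities. This changes each count by at most $M_i^l$. By (5), the inequality in Lemma C.1 holds with

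$$
e_i=\frac1m+\frac1k\sum_{l=1}^k\Big(\min\{1,2\Delta^{l,i}_{n,m}(X_i)\}+\frac{2M_i^l}{m}\Big). \tag{12}
$$

This variable is independent of $U_i$. The modified sample is independent of $X_i$, so the regular case of Lemma 3.1 gives $\mathbb E[e_i\mid X_i]\le C\rho_n$. Also $n^{-1/2}=o(\rho_n)$, because $m\le n$. The second term of (4) is thus $O_{\mathbb P}(\rho_n+\delta_n)$. So is the first, by (5) and Lemma 3.1. $\square$

## D Proof of Theorem 6.1(a): the critical regime

### D.1 Properties of the rate function

The point $(0,0)$ is feasible in (6), so $I(p)\ge0$. The constraint bounds $\theta_1$ and $\theta_2$ from above, and a nonnegative objective then bounds them from below. A maximizer therefore exists. It satisfies the constraint with equality, and for some $\lambda>0$,

$$
\lambda p\,\phi'(\theta_1)=\beta,\qquad\lambda(1-p)\,\phi'(\theta_2)=\alpha. \tag{13}
$$

The numbers $\theta_1,\theta_2,\lambda,1/\lambda$ stay bounded when $p$ stays in a compact subset of $(0,1)$.

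If $p\ne\beta$, the origin does not satisfy (13), so $I(p)>0$. If $p<\beta$, then (13) gives $\theta_1>\theta_2$, and the active constraint gives $\theta_1>0>\theta_2$. Decreasing $p$ makes the constraint slack at this point, and so increases $I$ strictly. The case $p>\beta$ is symmetric.

Finally, $\phi(\theta)\ge e^\theta$. Replacing $\phi$ by the exponential in (6) gives the Bernoulli relative entropy, so

$$
I(p)\le\beta\log\frac\beta p+\alpha\log\frac\alpha{1-p}\le\frac{(p-\beta)^2}{p(1-p)}. \tag{14}
$$

### D.2 The upper bound

For a bounded function $\psi$, put $\psi_i=\psi(X_i,V_i)$. Using $1+u\le e^u$ twice,

$$
\mathbb E\,e^{\sum_iM_i\psi_i}=\mathbb E\Big(\frac1n\sum_ie^{\psi_i}\Big)^n\le\mathbb E\prod_i\phi(\psi_i)\le\exp\big(n\,\mathbb E[\phi(\psi_1)-1]\big). \tag{15}
$$

Fix $0<p<p_-(c)$, so that $cI(p)>d-1$. Let $\theta_1>0>\theta_2$ be a maximizer in (6). Choose $a\in(p,\beta)$ such that $I'=a\theta_1+(1-a)\theta_2$ still satisfies $cI'>d-1$.

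We claim that, for one tree and with probability tending to one, no box $R\ni x$ and no $r$ satisfy

$$
N(R)\ge m,\qquad\bar F(r|R)\le p,\qquad\widehat F(r|R)\ge a. \tag{16}
$$

First apply Lemma 3.1 with $t=H$ and with $Km$ in place of $m$. For a large constant $K$, it gives $2\Delta_{n,Km}(x)<a-p$ with probability tending to one. By (2), this excludes all boxes with $nP(R)\ge Km$.

By (10), each remaining box lies in one of $C(\log n)^{d-1}$ envelopes $Q$, of probability at most $CKm/n$. Cut $Q\times\mathbb R$ into $D$ slabs of equal probability along each coordinate. Let $S_1$ be the union of the grid cells meeting $R_r$, and $S_2$ the union of those contained in $R\times(r,\infty)$. These sets are disjoint. The number of possible pairs in an envelope is bounded in terms of $D$ and $d$.

If $\bar F(r|R)\le p$, the constraint in (6) gives

$$
nP(S_1)(\phi(\theta_1)-1)+nP(S_2)(\phi(\theta_2)-1)\le CKm/D.
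$$

If (16) holds, then $\theta_1N(S_1)+\theta_2N(S_2)\ge mI'$. By (15), Markov's inequality and a union bound, the probability that some remaining box satisfies (16) is at most

$$
C_D(\log n)^{d-1}\exp\big(-m(I'-CK/D)\big).
$$

For large fixed $D$ this tends to zero, which proves the claim.

Now take $0<p'<p$ and $r$ with $F(r|x)=p'$. The proportion of trees with $\bar F(r|A_l(x))>p$ is at most $b_n(x)/(p-p')$. The proportion for which the claim fails has expectation $o(1)$. Hence $\sup_{v\le r}T_{n+1}(v)\le a+o_{\mathbb P}(1)$.

Since $a<\beta$, Lemma 4.1 and (3) show that all $v\le r$ are accepted with probability tending to one. On this event $\mathrm{cov}_n(x)\ge p'$. Letting $p'\uparrow p_-(c)$ gives the lower endpoint. For the upper endpoint, exchange the two half-lines of scores, $\beta$ with $\alpha$, and $p$ with $1-p$. $\square$

## E Proofs of Theorems 6.1(b), 6.2 and 6.3: lower bounds

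### E.1 The probability of an unusual leaf

Let $\Psi=\Psi_p$ be linear on $[0,p]$ and on $[p,1]$, with $\Psi(0)=0$, $\Psi(p)=\beta$ and $\Psi(1)=1$. Note that $\sup_u|\Psi(u)-u|=|p-\beta|$. Put $w_n=(\log\log n)^{1/4}$. For a collection of marks $(U_i,M_i)$, define

$$
W=\sup_{u\in[0,1]}\Big|\sum_iM_i\big(\mathbf 1\{U_i\le u\}-\Psi(u)\big)\Big|.
$$

We write $W(R)$ when the sum runs over the points with $X_i\in R$.

**Lemma E.1.** *Let $m\to\infty$, fix $\tau>1$, and let $p=p_n$ stay in a compact subset of $(0,1)$. Take $\lambda$ from (13). Consider a Poisson number, with mean $\tau\lambda m$, of independent marks $(U,M)$, where $U$ is uniform and $M$ is an independent Poisson(1) variable. Then, for large $n$,*

$$
\mathbb P\Big(\sum_iM_i\ge m,\ W\le w_n\sqrt m\Big)\ge\tfrac14\exp\big(-(1+o(1))\,\tau mI(p)\big).
$$

*Proof.* Call this event $E$. Let $\theta(u)=\theta_1$ for $u\le p$ and $\theta(u)=\theta_2$ otherwise. Define $\widetilde{\mathbb P}$ by multiplying the law of each mark by $e^{\theta(U)M}$. This is a probability law, because the constraint in (6) is active.

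By (13), the process $u\mapsto\sum_iM_i\mathbf 1\{U_i\le u\}$ has mean $\tau m\Psi(u)$ under $\widetilde{\mathbb P}$. It has independent increments and variance $O(m)$. Doob's inequality gives $\widetilde{\mathbb P}(E)\to1$.

Again by (13), the relative entropy of $\widetilde{\mathbb P}$ with respect to $\mathbb P$ is $\widetilde{\mathbb E}\sum_i\theta(U_i)M_i=\tau mI(p)$. The data processing inequality for $\mathbf 1_E$ now yields

$$
\widetilde{\mathbb P}(E)\log\frac1{\mathbb P(E)}\le\tau mI(p)+\log2.\qquad\square
$$

**Poisson approximation.** Consider a fixed region of probability $\pi$. The marked points $(X_i,U_i,M_i)$ in this region are within total variation distance $2\pi$ of a Poisson process of intensity $nP_X$ with the marks of Lemma E.1.

To see this, recall that $d_{TV}(\mathrm{Bin}(n,\pi),\mathrm{Poisson}(n\pi))\le\pi$ (Barbour and Hall, 1984). Let $Z$ be the number of observations in the region. Given the data, the number of bootstrap draws falling on them is $\mathrm{Bin}(n,Z/n)$. Replacing it by a Poisson$(Z)$ variable costs at most $\mathbb EZ/n=\pi$, and makes the multiplicities i.i.d. Poisson(1). Replacing $Z$ by a Poisson$(n\pi)$ variable costs at most $\pi$ more.

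### E.2 A splitting rule that finds such leaves

Let $P_X$ be regular, and suppose that $m\to\infty$ and $m\le n^{1-\gamma}$. Let $p=p_n$ stay in a compact subset of $(0,1)$, with

$$
|p-\beta|=O(\rho_n),\qquad\limsup_n\frac{mI(p)}{\log\log n}<d-1. \tag{17}
$$

Fix $\tau>1$ such that the second inequality remains true for $\tau mI(p)$. Put

$$
\sigma=(m/n)^{1/d},\qquad J=\lfloor\sigma^{-1/2}\rfloor,\qquad B=(\log n)^{2d}.
$$

All statements below are for large $n$.

**The grid.** Given a deterministic offset $z_n$, let $\Lambda_n=z_n+J^{-1}\mathbb Z^d$. In each coordinate, cut at those midpoints of consecutive lattice values that lie in $[1/J,1-1/J]$. All cells have sides between $1/J$ and $2/J$. The cells not touching the boundary are cubes centered at lattice points. We call them *inner cubes*.

**The candidates.** Take an inner cube with center $z$. Consider the indices $\mathbf j\in\mathbb Z^d$ such that $\sum_ij_i=0$ and $B^{|j_i|}\le\sigma^{-1/8}$ for all $i$. Their number has order $(\log n/\log\log n)^{d-1}$. For each one, define

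$$
R_{\mathbf j}=\prod_i\big(z_i-hB^{j_i},\,z_i+hB^{j_i}\big],\qquad
R^\circ_{\mathbf j}=\big\{y\in R_{\mathbf j}:\ |y_i-z_i|>hB^{j_i-1/2}\text{ for all }i\big\}.
$$

By continuity we can choose $h=h_{\mathbf j}$ so that $nP(R^\circ_{\mathbf j})=\tau\lambda m$. Regularity gives $h_{\mathbf j}\asymp\sigma$, uniformly. The candidates have four properties.

1. Their half-sides lie between $\sigma^{9/8}/C$ and $C\sigma^{7/8}$. So each candidate lies in the inner cube, and contains all points within sup-distance $\sigma^{5/4}$ of $z$.
2. The sets $R^\circ_{\mathbf j}$ are disjoint. Indeed, if $\mathbf j'\ne\mathbf j$, then $j'_i\le j_i-1$ for some $i$, and so $h_{\mathbf j'}B^{j_i'}\le h_{\mathbf j}B^{j_i-1/2}$.
3. We have $nP(R_{\mathbf j}\setminus R^\circ_{\mathbf j})\le Cm(\log n)^{-d}$.
4. A candidate can be isolated by $2d$ cuts. Each of the other $2d$ pieces has one side of length at least $1/(4J)$, and its remaining sides are at least those of the candidate. So these pieces, like the grid cells, have probability at least $m'/n$, where $m'=m\sigma^{-3/8}/C$.

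**The rule.** Call a candidate $R$ *successful* for a tree if $N(R)\ge m$ and $W(R)\le2w_n\sqrt m$. If some grid cell, or some piece from property 4, has count below $m$, the tree makes no cut. Otherwise it cuts along the grid. In each inner cube it then isolates the first successful candidate, if there is one.

This forest has leaf size $m$. There are polynomially many cells and pieces, and all are deterministic. By (15), applied to minus their indicators, a given tree makes no cut with probability at most $\exp(-n^\epsilon)$ for some $\epsilon>0$. So the largest leaf diameter of each tree tends to zero almost surely.

Under (A1), Pólya's theorem and compactness show that $z\mapsto F(\cdot|z)$ is uniformly continuous in the supremum norm. Its largest oscillation $\omega_n$ on a grid cell tends to zero. Hence (A2) and Assumption 5.1 hold.

**Lemma E.2.** *For a given tree and inner cube, a successful candidate exists with probability tending to one, uniformly in the cube and the offset.*

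*Proof.* The union of the candidates has probability at most $C(\log n)^{d-1}m/n\to0$. We may therefore use the Poisson approximation. The disjoint sets $R^\circ_{\mathbf j}$ then carry independent configurations.

By Lemma E.1 and (17), for some $\epsilon>0$ each of them satisfies $N(R^\circ_{\mathbf j})\ge m$ and $W(R^\circ_{\mathbf j})\le w_n\sqrt m$ with probability at least $(\log n)^{-(d-1)+\epsilon}$. There are $(\log n)^{d-1-o(1)}$ of them, so at least one does with probability tending to one.

It remains to control $R_{\mathbf j}\setminus R^\circ_{\mathbf j}$. Let $\nu=nP(R_{\mathbf j}\setminus R^\circ_{\mathbf j})$. On this set, $u\mapsto\sum_iM_i\mathbf 1\{U_i\le u\}-\nu u$ is a martingale with terminal variance $2\nu$. By Doob's inequality and property 3, its absolute value exceeds $\sqrt m$ somewhere with probability at most $C(\log n)^{-d}$. A union bound shows that, with probability tending to one,

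$$
W(R_{\mathbf j}\setminus R^\circ_{\mathbf j})\le2\sqrt m+\nu|p-\beta|\le w_n\sqrt m\qquad\text{for all }\mathbf j.
$$

The triangle inequality for $W$ completes the proof. $\square$

Say that $x\in(0,1)^d$ is *targeted at $n$* if it is within sup-distance $\sigma^{5/4}$ of $\Lambda_n$. For fixed $x$ and large $n$, the nearest lattice point is the center of an inner cube. By property 1 and Lemma E.2, along the values of $n$ at which $x$ is targeted, $A_l(x)$ is a successful candidate for all but a proportion $o_{\mathbb P}(1)$ of the trees.

For an observation in such a leaf,

$$
\mathbf 1\{U_i<F(v|x)-\omega_n\}\le\mathbf 1\{V_i<v\}\le\mathbf 1\{U_i\le F(v|x)+\omega_n\}.
$$

Both $\Psi$ and $\Psi^{-1}$ are Lipschitz, uniformly in $n$. For these trees we therefore have

$$
\sup_v\big|\widehat F_l(v-|A_l(x))-\Psi(F(v|x))\big|\le2w_n/\sqrt m+C\omega_n. \tag{18}
$$

### E.3 Proof of Theorem 6.1(b)

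Use the construction with the given $p$ and with $z_n=x$. Condition (17) holds, and $x$ is targeted at every $n$. By (18),

$$
\sup_v|T_{n+1}(v)-\Psi(F(v|x))|\longrightarrow0
$$

in probability. Lemma 4.1 gives $T_{(q)}(v)\to\beta$, uniformly in $v$. By (3), $\mathrm{cov}_n(x)\to\Psi^{-1}(\beta)=p$ in probability. $\square$

### E.4 Proof of Theorem 6.2(a)

Since $m_n$ is nondecreasing and $\liminf m_n/\log\log n<\infty$, there is a constant $c$ such that $m_n\le c\log\log n$ on infinitely many disjoint blocks $[n_i/2,n_i]$. Let $\mathcal N$ be the set of integers in these blocks. Fix $p\in(p_-(c),\beta)$. For $n\in\mathcal N$, use the construction with leaf size $\lceil c\log\log n\rceil\ge m_n$.

For $n\notin\mathcal N$, use a regular grid with $J'$ cells per side, where $J'\to\infty$ and $J'^{\,d}=o(n/(m_n+\sqrt n))$. Make no cut if some cell has count below $m_n$. By (15), the probabilities of this exception are summable. So (A2) holds along the whole sequence.

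To choose the offsets, first draw them independently, with $z_n$ uniform on $[0,1/J]^d$. A fixed $x$ is targeted at $n\in\mathcal N$ with probability

$$
(2J\sigma^{5/4})^d\ge\sigma^{3d/4}\ge n^{-3/4}.
$$

The sum over $\mathcal N$ diverges. By the second Borel–Cantelli lemma and Fubini's theorem, there is a deterministic sequence of offsets for which almost every $x$ is targeted infinitely often. Fix such a sequence.

Along the values of $n$ at which $x$ is targeted, the argument of Section E.3 gives $\mathrm{cov}_n(x)\to p$ in probability. Taking expectations proves (7). $\square$

### E.5 Proof of Theorem 6.2(b)

It suffices to treat $d=2$, since further coordinates can be left uncut. Let $X$ be uniform on the union of the two segments

$$
\Sigma_1=\{(t/3,(1-t)/3):0\le t\le1\},\qquad\Sigma_2=\Sigma_1+(2/3,2/3).
$$

Let $V$ be uniform and independent of $X$. Then (A1) and (A2) hold for every forest.

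Choose one subsegment in the middle half of $\Sigma_1$ and one in the middle half of $\Sigma_2$. Up to endpoints, some box meets the support in exactly these two subsegments. Its lower left corner selects the first, and its upper right corner selects the second. Four cuts isolate this box, and each of the four other pieces has probability at least $1/8$.

As in Section E.4, there is a constant $c$ such that $m_n\le m:=\lceil c\log n\rceil$ on a union $\mathcal N$ of infinitely many disjoint blocks $[n_i/2,n_i]$. Outside $\mathcal N$, make no cut. Since $\sum_{n\in\mathcal N}1/n=\infty$, we can choose subsegments $E_n$ of the middle half of $\Sigma_1$, with $P(E_n)=1/n$, so that almost every point of this middle half lies in $E_n$ for infinitely many $n\in\mathcal N$.

Take $\tau=2$. By (14), we can fix $p<\beta$ with $2cI(p)<1/2$. In the middle half of $\Sigma_2$, take $\lfloor\sqrt n\rfloor$ disjoint subsegments, each of probability $\tau\lambda m/n$. Their union has probability $o(1)$. By the Poisson approximation and Lemma E.1, with probability tending to one some of them satisfy $N\ge m$ and $W\le w_n\sqrt m$.

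Each tree isolates the box that joins $E_n$ to the first such subsegment. It makes no cut if there is none, or if one of the other pieces has count below $m$. The latter event has probability $o(1)$, since each piece contains one of the four end quarters of the segments.

We have $\mathbb EN(E_n)=1$, so the observations in $E_n$ change the c.d.f. of the leaf by $O_{\mathbb P}(1/m)$. Along the values of $n$ with $x\in E_n$, it follows that $\sup_v|T_{n+1}(v)-\Psi(F(v|x))|\to0$ in probability. Lemma 4.1 and (3) give $\mathrm{cov}_n(x)\to p$ along these values. Thus (7) holds on a set of probability at least $1/4$. $\square$

### E.6 Proof of Theorem 6.3

Use the construction with $z_n=x$ and

$$
p=\beta-\tfrac12\sqrt{\alpha\beta}\,\rho_n.
$$

Condition (17) follows from (14). Independence gives $b_n\equiv0$ and $\omega_n=0$.

We first bound the calibrated level. Let $\mathcal W$ be the union of all candidates in all inner cubes. It is deterministic, and

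$$
P(\mathcal W)\le CJ^d(\log n)^{d-1}m/n\le C(\log n)^{d-1}\sqrt{m/n}\longrightarrow0.
$$

If $X_i\notin\mathcal W$, every leaf containing $X_i$ has probability at least $m'/n$. For such $i$, inequality (2) allows us to replace $\Delta^{l,i}_{n,m}$ by $\Delta^{l,i}_{n,m'}$ in (12). The resulting $e_i$ is still independent of $U_i$, and

$$
\mathbb Ee_i\le C\rho_nP(\mathcal W)+C\rho_n\sqrt{m/m'}+3/m=o(\rho_n).
$$

Lemma C.1 gives $\sup_v|T_{(q)}(v)-\beta|=o_{\mathbb P}(\rho_n)$.

We now turn to the test point. When $A_l(x)$ is a successful candidate, the right side of (18) is $o(\rho_n)$. In every other tree, $A_l(x)$ is a grid cell or the whole cube. The left side of (18) is then at most $|p-\beta|+\min\{1,2\Delta^l_{n,m'}(x)\}$. These trees form a proportion $o_{\mathbb P}(1)$ of the forest, and the last term has expectation $o(\rho_n)$ by Lemma 3.1. Hence

$$
\sup_v|T_{n+1}(v)-\Psi(F(v|x))|=o_{\mathbb P}(\rho_n).
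$$

By (3) and the Lipschitz property of $\Psi^{-1}$, we conclude that $\mathrm{cov}_n(x)=p+o_{\mathbb P}(\rho_n)$. $\square$
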